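# On the Breakdown of Quick Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many points an adversary must insert or delete to change the clustering returned by Quick Shift. Consider $n$ samples from a smooth multimodal density on $\mathbb R^d$, $d\ge2$, ranked by the true density or by a kernel estimate with slowly decaying bandwidth. Misassigning a positive fraction of them takes $n^{\max(1,d-2)/d+o(1)}$ points. We also find the exponent of the worst damage for smaller budgets.

## 1 Introduction

Quick Shift [15] links each sample to the nearest sample of larger estimated density, unless the link would be longer than $\tau$. Jiang [9] proved that the roots of the resulting forest estimate the modes, and that no sample is assigned to a mode across a wide and deep valley. The second guarantee depends only on the accuracy of the density estimate.

The label of a sample, however, is inherited along a long chain of very short links. A few extra points can alter such a chain while barely altering the density estimate. We ask how many points it takes to change many labels.

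Let an adversary see the sample and then insert or delete $n^a$ points. Away from the cluster boundaries, we show that the largest number of samples it can misassign is
$$
0\quad\text{if } a<1/d,\qquad\qquad n^{\min(1,\;a+2/d)+o(1)}\quad\text{if } a>1/d .
$$
A positive fraction of the labels therefore costs $n^{\theta+o(1)}$ points, where
$$
\theta:=\frac{\max(1,d-2)}{d}.
$$
For $d=2,3,4,5$ this exponent is $\frac12,\frac13,\frac12,\frac35$, so Quick Shift is most fragile in dimension three. In dimensions two and three, moving a positive fraction of the sample has the same exponent as moving one point. Moreover, with this budget any chosen mode can capture almost every sample from which it can be reached by climbing.

The exponents come from the geometry of the forest. Measured in sample spacings, paths have length about $N=n^{1/d}$ and fluctuate diffusively around gradient lines. Diverting one path by a macroscopic amount takes about $N$ points. For $d\ge3$, the paths merge into about $N^{d-2}$ long branches with about $N^2$ samples each. The adversary must touch a positive fraction of these branches. We show that this budget also suffices to gather them into one branch, by choosing among the fluctuations already present in the sample.

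The results hold when the density is known exactly, so a better density estimator does not remove the weakness. They also hold when a kernel estimate is recomputed from the corrupted data, provided its bandwidth decays slowly.

## 2 Assumptions and Supporting Results

> **Algorithm 1: Quick Shift.**
> Input: a finite set $Y\subset\mathbb R^d$, a score $u:\mathbb R^d\to\mathbb R$, and $\tau>0$.
> For each $x\in Y$, find a nearest $x'\in Y$ with $u(x')>u(x)$. If it exists and $|x-x'|\le\tau$, add the edge $x\to x'$.
> Return the forest.

### 2.1 Setup

Let $X$ consist of $n$ i.i.d. samples from a density $f$ on $\mathbb R^d$, $d\ge2$. The algorithm is run on a set $Y$ that may depend arbitrarily on $X$. The number of corruptions is $|Y\triangle X|$.

**Assumption 1** (Density). $f$ is $C^3$ and compactly supported. It has finitely many critical points in $\{f>0\}$, all nondegenerate. The local maxima among them are the *modes*.

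**Assumption 2** (Segmentation). $\tau$ is fixed, and each mode $m$ is the unique maximizer of $f$ on $\bar B(m,2\tau)$.

**Assumption 3** (Score). The set $Y$ is ranked by a score $u_Y$ of one of two kinds.

- (a) $u_Y(x)=\frac1{|Y|h^d}\sum_{x'\in Y}K\big(\frac{x-x'}h\big)$, where $K$ is a probability density with bounded derivatives of all orders, $h\to0$ and $h\ge n^{-\beta}$.
- (b) $u_Y=u_n$ is deterministic, and $\|u_n-f\|_{C^3}\to0$.

**Remark 1.** Case (a) is the procedure analyzed in [9]. Theorems 1 and 2 fix a small $\epsilon>0$ and hold for some $\beta=\beta(\epsilon,d)>0$. In particular, $h=n^{-o(1)}$ is admissible for every $\epsilon$. Some lower bound on $h$ is needed, since of order $nh^d$ inserted points can create a new peak. Case (b) includes $f$ itself and, by conditioning, any $C^3$-consistent estimate from independent data.

**Definition 1.** The *basin* $\mathcal A(m)$ is the set of points whose gradient ascent line converges to the mode $m$. A point of $Y$ is *assigned to* $m$ if its root lies in $B(m,\tau/2)$. A point of $X\cap Y\cap\mathcal A(m)$ is *misassigned* if it is not assigned to $m$.

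The basins are open. By the stable manifold theorem, they cover $\{f>0\}$ up to a null set.

**Lemma 1** (Traps). Each mode $m$ is the center of an open ball, its *trap*, with the following property. For every $Y$ and every score sufficiently close to $f$ uniformly on $\bar B(m,2\tau)$, any point whose path enters the trap is assigned to $m$.

*Proof.* Choose a ball on which the infimum of $f$ exceeds the maximum of $f$ on $\{\tau/2\le|x-m|\le2\tau\}$. The same inequality holds for the score. A path that has visited the ball cannot land in this annulus, and its steps are too short to cross it. ∎

### 2.2 Scaling and KDE Bounds

Put $N=n^{1/d}$ and $L=N^\gamma$. We write $a\lesssim b$ if $a\le L^Cb$ for large $n$. Exponents denoted by $C$ depend only on $d$. We take $\gamma=\gamma(\epsilon,d)$ so small that the finitely many powers $L^C$ below are negligible against the fixed powers of $N$ with which they are compared. The constants $c>0$ and those in $O(\cdot)$ may depend on $f$, $K$, $\epsilon$ and on fixed compact sets.

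An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$. This is preserved by polynomially many intersections.

Let $\mathcal B$ be a ball containing the $3\tau$-neighborhood of the support of $f$. Given $a_n\to0$, let $\mathcal U_n$ be the set of all scores $u_Y$ with $\|u_Y-f\|_{C^3(\mathcal B)}\le a_n$.

**Lemma 2** (Scores). One can choose $\beta$ and $a_n\to0$ so that the following hold.

1. With probability tending to one, every $Y$ with $k=|Y\triangle X|\le n^{1-1/(2d)}$ satisfies $u_Y\in\mathcal U_n$ and $\|\nabla u_Y-\nabla u_X\|_\infty\lesssim k/n$.
2. $\mathcal U_n$ contains a deterministic *net* of at most $e^{\sqrt L}$ scores. Every $\tilde u\in\mathcal U_n$ satisfies $\sup_{\mathcal B}|\nabla\tilde u-\nabla u|\le N^{-d-2}$ for some $u$ in the net.

In all remaining lemmas and proofs, space is dilated by $N$. A fixed score $u\in\mathcal U_n$ becomes the *height* $g(x)=Nu(x/N)$, which leaves the size of gradients unchanged. We replace $X$ by a Poisson process $\mathcal P$ of intensity $\rho(x)=f(x/N)$, whose points we still call samples.

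Our w.o.p. estimates are uniform in $u$. They survive a union bound over the net, and also conditioning on $|\mathcal P|=n$, which costs a factor $O(\sqrt n)$. **They therefore hold for $X$, simultaneously for all scores in the net.** This is how we handle the dependence of the score on the sample and on the adversary.

### 2.3 Path Bounds

Take a compact arc of a gradient line of $f$ with no critical point, and a small flat disc crossing it transversally. For $x$ near the dilated arc, let $y(x)\in\mathbb R^{d-1}$ be the point where the gradient line of $g$ through $x$ meets the dilated disc. On a neighborhood of the arc, $\Phi=(y,g)$ is bi-Lipschitz uniformly over $\mathcal U_n$. It is within $o(N)$ of the same map built from $f$.

A *tube* is a set $\Phi^{-1}(N(Q_0\times[a,b]))$, with $Q_0$ a cube, at distance of order $N$ from the boundary of this neighborhood. Its *top* is the height $Nb$. A point is *inner* if $\Phi/N$ lies in a fixed closed box contained in $\operatorname{int}Q_0\times(a,b]$. The estimates hold for every such box, and we enlarge it without comment to accommodate displacements of size $o(N)$.

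Poisson tail bounds give the following event w.o.p.

**(R)** Every unit ball contains at most $L$ samples. Every ball of radius $L/10$ in the neighborhood of the arc contains a sample.

The *path* of a point $x$ is $x_0=x,x_1,\dots$, where $x_{i+1}$ is the nearest sample higher than $x_i$. It ends on passing the top. It is killed if it leaves the tube sideways or would take a step longer than $L$.

A point $v$ is *$\delta$-fragile* if another sample within distance $L$ has height within $\delta$ of $g(v)$. Suppose $v$ is not $\delta$-fragile and $|\nabla\tilde g-\nabla g|\le\delta/L$. Then the same samples in $\bar B(v,L)$ are higher than $v$ for $g$ and for $\tilde g$.

**Lemma 3** (One path). Let $x$ be inner, let $z$ be in the neighborhood of the arc, and put $t=|g(z)-g(x)|$.

- (a) W.o.p. the path of $x$ is not killed, it gains height at least $1$ in any $L^C$ consecutive steps, and $|y(x_i)-y(x)|\lesssim\sqrt{1+g(x_i)-g(x)}$ for all $i$.
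- (b) It has a vertex within $3L$ of $z$ with probability $\lesssim(1+t)^{-(d-1)/2}$.
- (c) There is $C_0$ such that the following holds. Suppose $g(z)-g(x)\ge L^{C_0}$, $|y(z)-y(x)|\le2\sqrt t$, and $z$ is at least $\sqrt t$ below the top. Then with probability at least $c$, some vertex $v$ satisfies $|\Phi(v)-\Phi(z)|\le\sqrt t/8$.
- (d) It has an $N^{-3/2}$-fragile vertex with probability $\lesssim N^{-1/2}$, even if $x$ is counted as a sample.

By the Mecke formula [13], part (a) holds w.o.p. for all inner samples at once. Proofs not given in the text are in the appendix.

## 3 Stability of the Assignments

**Theorem 1** (Stability). Let Assumptions 1–3 hold, and let $\mathcal K$ be a compact subset of the union of the basins. With probability tending to one, the following hold for every $Y$, where $k=|Y\triangle X|$.

1. If $k\le n^{1/d-\epsilon}$, no sample in $\mathcal K$ is misassigned.
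2. For any $k$, at most $k\,n^{2/d+\epsilon}$ samples in $\mathcal K$ are misassigned.

The second part rests on the fact that no location is visited by too many paths.

**Lemma 4** (Load). The following hold w.o.p. in a tube.

1. For every $z$, the number of inner samples whose path has a vertex within $L$ of $z$ is $\lesssim N^2$.
2. The number of inner samples whose path has an $N^{-3/2}$-fragile vertex is $\lesssim N^2+N^{d-1/2}$.
3. The number of $N^{-d-1}$-fragile samples is $\lesssim1$.

The first part rests on the fact that a few interventions cannot turn diffusive fluctuations into a drift.

**Lemma 5** (Tracking). W.o.p. the following holds whenever $|\nabla\tilde g-\nabla g|\le N^{-d-2}$ and $|Y\triangle\mathcal P|\le N^{1-\epsilon}$. The Quick Shift path in $Y$ with score $\tilde g$, started at any inner point of $Y$, passes the top of the tube. Until then, $y$ changes by $o(N)$.

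*Proof.* Let $W$ consist of $Y\triangle\mathcal P$ and the $N^{-d-1}$-fragile samples of the tube. Then $|W|\lesssim N^{1-\epsilon}$. Call a vertex *disturbed* if it is within $L$ of $W$. An undisturbed vertex is a sample, and it takes the same step as in $(\mathcal P,g)$.

Consider the components $\Gamma$ of the open $2L$-neighborhood of $W$. Their diameters sum to at most $4L|W|=o(N)$. From a disturbed vertex $x\in\Gamma$, follow the ray in direction $\nabla g(x)$ until it leaves $\Gamma$. The exit point is at distance between $L$ and $\operatorname{diam}\Gamma$. By (R), there is a sample within $L/10$ of it. This sample has not been deleted, and it is higher than $x$. Hence $x$ has a successor within $2\operatorname{diam}\Gamma$.

Follow the path until it passes the top or leaves an enlarged inner box. On reaching a disturbed vertex in $\Gamma$, skip to the last disturbed vertex in $\Gamma$ and take one more step, unless the path has ended. This moves us by at most $3\operatorname{diam}\Gamma$, and each $\Gamma$ is used at most once.

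What remains is at most $|W|+1$ pieces of uncorrupted paths, whose height gains $t_i$ sum to $O(N)$. By Lemma 3(a) and Cauchy–Schwarz, the change in $y$ is
$$
\lesssim|W|+\sum_i\sqrt{1+t_i}\lesssim\sqrt{(|W|+1)N}\lesssim N^{1-\epsilon/2}.
$$
The same bound applies to every initial part of the path. So the path leaves through the top. ∎

*Proof of Theorem 1.* Cover the part of $\mathcal K$ outside the traps by the inner boxes of finitely many tubes, each with its top well inside the trap of the correct mode. Part 2 is trivial for $k\ge n^{1-2/d}$, so in both parts we may apply Lemma 2(1). Let $g$ come from the net element approximating $u_Y$.

Part 1 follows from Lemmas 5 and 1. For part 2, we may assume $k\ge1$. With $W$ as above, a sample whose uncorrupted path has no vertex within $L$ of $W$ follows that path into the trap. By Lemma 4, the other samples number $\lesssim|W|N^2\lesssim kN^2$. ∎

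## 4 Capturing Points for a Mode

**Definition 2.** The *reach* $\mathcal R(m)$ consists of $\mathcal A(m)$ and all points joined to $\mathcal A(m)$ by an ascending polygon. A polygon is ascending if $f$ has positive derivative along each of its closed segments.

The reach is open. Unlike basins, the reaches of different modes can overlap.

**Theorem 2** (Capture). Let Assumptions 1–3 hold, and let $\mathcal K\subset\mathcal R(m)$ be compact with nonempty interior. With probability tending to one, the following hold.

1. One can insert at most $n^{\theta+\epsilon}$ points so that all but $o(n)$ of the samples in $\mathcal K$ are assigned to $m$.
2. For every $k$ with $n^{1/d+\epsilon}\le k\le n^{1-2/d}$, one can insert at most $k$ points so that at least $k\,n^{2/d-\epsilon}$ samples in $\mathcal K$ are assigned to $m$.

**Remark 2.** The valley guarantee of [9, Lemma 3] uses only the uniform error of the score, so it survives these insertions. Theorem 2 shows that no comparable protection exists where the density permits an ascent.

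We first reduce the attack to the design of a network.

**Definition 3.** A *node* is a sample or a point of $\mathbb Z^d\cap N\mathcal B$. There are two kinds of arcs between nodes.

- A *free arc* leads from a sample that is not $N^{-3/2}$-fragile to the next vertex of its path. It costs nothing.
- A *pipe* is a segment along which $g$ has derivative at least $N^{-1/2}$. It costs one plus its length.

A *route* is a chain of arcs. A *network* is a finite set of arcs in which the head of each arc is the tail of another or lies in the trap of $m$.

Since $\nabla^2g=O(1/N)$, a segment of length $\lesssim1$ that gains height at least $1$ is a pipe. So is a segment of length $\ell=o(N)$ that gains at least $c\ell$.

**Lemma 6** (Realization). With probability tending to one, every network admits a set $Z$, of size $\lesssim$ its cost, with the following property. If $|\nabla\tilde g-\nabla g|\le N^{-3/2}/L$, every Quick Shift path in $X\cup Z$ with score $\tilde g$ that meets $Z$ or a node of the network enters the trap. If there are no free arcs, $|\nabla\tilde g-\nabla g|<N^{-1/2}$ suffices.

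*Proof.* A union bound over $O(N^{3d})$ triples shows that, with probability tending to one, no sample is within $N^{-4d}$ of a segment joining two other nodes. This event does not involve the score.

For a pipe from $a$ to $b$, put $\sigma(p)=\min\{1,\operatorname{dist}(p,X\setminus\{a,b\})\}$. Start at $p_0=a$, and advance from $p_i$ along the pipe by $\sigma(p_i)/2$, stopping at $b$. Put all the $p_i$ that are not samples into $Z$.

Each full step contributes at least $1/3$ to $\int ds/\sigma$. This integral is at most $|a-b|$ plus $O(\log N)$ for each sample within distance $1$ of the pipe. By (R), we have used $\lesssim1+|a-b|$ points.

The point $p_{i+1}$ is higher than $p_i$, and it is nearer than every sample other than $a$ and $b$. So the successor of $p_i$ lies in $Z\cup\{b\}$. The successor of the tail of a free arc is its head or a point of $Z$. Thus a path that meets $Z$ or the nodes stays among them, and cannot stop, until it enters the trap. ∎

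Next we count the branches that must be gathered. Fix a height $t_0$ at distance of order $N$ from both ends of the inner box. Call the inner samples below $t_0$ *sources*. For $t\ge t_0$, the *rivers at height $t$* are the first vertices above $t$ on the paths of the sources.

**Lemma 7** (Rivers). If $d\ge3$, then w.o.p. the number of rivers at height $t_0+N/L$ is $\lesssim N^{d-2}$.

A pipe moves a river sideways by $s$ at cost about $s$. The next lemma does much better.

**Lemma 8** (Steering). Let $d\ge3$. There is $C_1$ such that the following holds w.o.p. Let $x,z$ be any inner lattice points, at least $N^{2/3}$ below the top, with
$$
\frac N{2L}\le g(z)-g(x)\le\frac{2N}L,\qquad s:=|y(z)-y(x)|\le\frac N{L^{C_1}} .
$$
Then there is a route from $x$ to $z$ of cost $\lesssim1+s^2/N$.

*Proof of Theorem 2.* Let $g$ come from the net element approximating $u_X$. Cover the part of $\mathcal K$ outside the trap by the source regions of finitely many tubes, all lying in a compact subset of $\mathcal R(m)$.

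Every node in these tubes can be joined to the trap by pipes of total cost $O(N)$. To see this, continue its ascending polygon by short chords of a gradient line. By compactness, finitely many polygons suffice, up to small changes of the first vertex, and their slopes are bounded below. Finally, round the later vertices to the lattice.

*The case $d\ge3$.* Put $t_1=t_0+N/L$. We claim that any $k'$ rivers at height $t_1$, with $y$-coordinates in a cube of side $s$, belong to a network of cost
$$
\lesssim k'+N+s^{d-1}/N. \tag{1}
$$
Take nested grids in $\mathbb R^{d-1}$ of sides $s_j=2^j\sqrt N$, up to a side of order $N/L^{C_1+1}$. For each cube of the $j$th grid that contains one of the rivers, choose a *station*. This is a lattice point within $O(1)$ of the point over the cube's center at height $t_1+(j+1)N/L$.

Join each river by a short pipe to a lattice point, and steer it to its station at level $0$. This costs $\lesssim k'$. Then steer each station to its parent. Level $j$ costs
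$$
\lesssim\big(1+(s/s_j)^{d-1}\big)\,s_j^2/N\le N+s^{d-1}/N .
$$
There are $O(\log N)$ levels. The last has $\lesssim1$ stations, and we pipe these to the trap. This proves (1).

For part 1, apply (1) to all rivers of all the tubes, with $s=O(N)$. By Lemmas 7 and 6, we insert a set $Z$ of size $\lesssim N^{d-2}$. By Lemma 2, the gradient of the recomputed score differs from $\nabla g$ by $\lesssim N^{-2}$, which is within the tolerance of Lemma 6.

A source whose path has no $N^{-3/2}$-fragile vertex now follows its old path until it reaches its river or steps into $Z$. Either way it is assigned to $m$. By Lemma 4(2), only $o(n)$ sources are excluded.

For part 2, use one tube whose source region lies in $\mathcal K$. At least $cn$ sources have no such fragile vertex on their paths. They feed $\lesssim N^{d-2}$ rivers, and by Lemma 4(1) each river is fed by $\lesssim N^2$ of them. Hence $\gtrsim N^{d-2}$ rivers are each fed by $\gtrsim N^2$ of them.

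Let $k'=\lfloor k/L^C\rfloor$ with $C$ large, so that $k'\ge N$ and there are at least $k'$ such rivers. By pigeonhole, $k'$ of them lie in a cube of side $s$ with $s^{d-1}\lesssim k'N$. By (1) they can be captured with $\lesssim k'$ points, which is at most $k$ for large $C$. This assigns $\gtrsim kN^2$ samples to $m$.

*The case $d=2$.* Part 2 is vacuous. For part 1, take all $\lesssim N$ samples of the layer $\{t_0<g\le t_0+L^2\}$ in an enlarged inner box. Use nested intervals of lengths $s_j=2^jL^3\le N/L$, with stations over their centers at heights $t_0+s_j$.

Pipe each sample of the layer to its station, each station to its parent, and the last $O(L)$ stations to the trap. Every level costs $\lesssim N$. Thus $|Z|\lesssim N$, the gradient of the score changes by $\lesssim1/N$, and Lemma 6 applies.

Now apply Lemma 5 to the point set $X$, the recomputed score, and the net element approximating that score. The resulting path of each source stays within $o(N)$ of its gradient line. Its steps are at most $L$ by (R), so it has a vertex in the layer. In $X\cup Z$, the source follows this path to the layer or steps into $Z$ earlier. Either way it is assigned to $m$. ∎

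## 5 The Breakdown Point

Let $D_n(k)$ be the largest number of samples in $\mathcal K$ that can be misassigned with at most $k$ corruptions. Let $k_n(\eta)$ be the least number of corruptions that misassigns at least $\eta n$ samples in total.

**Theorem 3** (Breakdown). Let Assumptions 1–3 hold, with $h=n^{-o(1)}$ in case (a). Suppose some connected component of $\{f>0\}$ contains two modes. Then for every sufficiently small $\eta>0$,
$$
\frac{\log k_n(\eta)}{\log n}\to\frac{\max(1,d-2)}d\quad\text{in probability}.
$$
Moreover, there is a closed ball $\mathcal K_0$ in one of the basins such that the following holds for every compact $\mathcal K$ with $\mathcal K_0\subset\mathcal K\subset\bigcup_m\mathcal A(m)$. If $a<1/d$, then $\mathbb P(D_n(n^a)=0)\to1$. If $a>1/d$, then
$$
\frac{\log D_n(n^a)}{\log n}\to\min\Big(1,\;a+\frac2d\Big)\quad\text{in probability}.
$$

*Proof.* The noncritical points of the component form a connected set. The reaches cover this set, since a short ascending segment can be perturbed to end in a basin. At least two reaches meet it, and reaches are open, so two of them overlap. The overlap is open and therefore meets a basin. This gives a closed ball $\mathcal K_0\subset\mathcal R(m)\cap\mathcal A(m')$ with $m\ne m'$.

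Theorem 2 applied to $\mathcal K_0$ gives the upper bound on $k_n$ and the lower bound on $D_n$. Theorem 1 gives the upper bounds on $D_n$. Applied to a compact set of mass greater than $1-\eta/2$, it also gives the lower bound on $k_n$, by part 1 if $d=2$ and by part 2 if $d\ge3$. ∎

## 6 Related Works

**Quick Shift.** Jiang [9] established guarantees for modes, valleys and the cluster tree. Jiang, Jang and Kpotufe [10] treated the assignment of points in regions that cannot be left without descending. The same links define density peaks clustering [14], whose choice of centers is analyzed in [16]. Arias-Castro and Qiao [1] asked whether Quick Shift is consistent on entire basins. Under our assumptions, this is the case $k=0$ of Theorem 1.

The propagation of one wrong link to many labels is known as the domino effect. Zhang and Chen [18] discuss it and analyze a variant with an added gradient step. Our results give the worst-case size of this effect for the original rule.

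**Adversarial Clustering.** Biggio et al. [3] poison single linkage by inserting bridges between clusters, and our pipes are a directed form of such bridges. Jiang, Jang and Nachum [11] prove robustness guarantees for a modification of DBSCAN. We know of no earlier matching upper and lower bounds on the corruption tolerated by the assignments of Quick Shift.

**Random Forests of Paths.** With a linear score and a homogeneous sample, Quick Shift is the directed spanning forest of Baccelli and Bordenave [2]. Our renewal events adapt those of Coupier, Saha, Sarkar and Tran [5]. The unexplored ball used to produce them is due to Garcia-Sanchez [7, 8], who proved a deviation bound like Lemma 3(a) for the radial spanning tree in every dimension. We need curved level sets, varying intensity and hitting probabilities, so we give a full proof.

Lemma 7 is an analogue of the density bound of Bramson and Griffeath [4] for coalescing random walks, and it uses their scheme of repeated halving. Vető and Virág [17] study the number of switches needed to travel through a planar web of coalescing walks. Lemma 8 bounds a similar quantity in higher dimensions by a different method.

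## 7 Conclusion

We found the exponent of the damage that a given number of corruptions can do to Quick Shift, apart from the critical budget $n^{1/d+o(1)}$. The weakness lies in the linking rule and is present even when the density is known.

Our bounds match only up to factors $n^{o(1)}$. For a recomputed kernel estimate, they do not cover the bandwidth $n^{-1/(d+4)}$ used for mode estimation in [9]. At such bandwidths, attacks on the estimate may compete with attacks on the links, and we leave that regime open.

## Appendix

We use the strong Markov property of the Poisson process throughout. If a region is revealed by a sequential exploration, then given the exploration, the process outside the region is Poisson with the original intensity. In particular, replacing the outside by an independent copy preserves the law.

### Supporting Result Proofs

*Proof of Lemma 2.* Case (b) is immediate. In case (a), take $\beta$ so small that $h^{-1}\le L$. Derivatives of order $j$ are $O(h^{-d-j})$ for every $u_Y$, and $O(h^{-d-j}k/n)$ for $u_Y-u_X$. Uniform continuity of the derivatives of $f$ gives $\mathbb Eu_X\to f$ in $C^3$. Hoeffding's inequality on a grid of polynomial size gives $\|u_X-\mathbb Eu_X\|_{C^3(\mathcal B)}\lesssim n^{-1/2}$ with probability tending to one. This proves part 1.

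A ball of radius $R$ in $C^s(\mathcal B)$ has uniform $\eta$-entropy $O((R/\eta)^{d/s})$ [12]. Applied to the components of $\nabla u_Y$, this gives a net of logarithmic size $O\big((h^{-d-1-s}N^{d+2})^{d/s}\big)$. Choose $s$ large and then $\beta$ small to make this at most $\sqrt L$. ∎

*Proof of Lemma 3.* Let $A(v)$ be $\rho(v)^{-1/d}$ times a rotation taking $e_d$ to the direction of $\nabla g(v)$. Choose it $O(1/N)$-Lipschitz in $v$. In the local coordinates $\zeta\mapsto v+A(v)\zeta$, the intensity is $1+O(|\zeta|/N)$. The height above $v$, suitably normalized, is $g_v(\zeta)=\zeta_d+O(|\zeta|^2/N)$. The *flat model* has intensity $1$ and height $\zeta_d$.

**Step 1: renewals.** The step from $x_i$ reveals the empty *cell*
$$
H(x_i)=\{z:\ g(z)>g(x_i),\ |z-x_i|<|x_{i+1}-x_i|\}.
$$
If the path is killed for lack of a step, we use radius $L$ instead. The *overhang* at $x_i$ is the supremum of $g_{x_i}$ over the earlier cells.

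Fix a large $\kappa=\kappa(d)$. Within the local ball $|\zeta|<\kappa+1$, call $\{0<g_{x_i}\le\kappa\}$ the layer and $\{g_{x_i}>\kappa\}$ the cap. The vertex $x_i$ is a *renewal* if its overhang is at most $\kappa$, the layer is empty, and the cap is not. We inspect the layer only if $x_{i+1}$ lies in the cap. The layer is then below $x_{i+1}$, so this reveals nothing about the future.

Given the past and a renewal at $x_i$, the samples in $\{g_{x_i}>\kappa\}$ form a Poisson process conditioned to meet the cap. All earlier cells lie below $x_{i+1}$. Hence the renewals $z_1,z_2,\dots$ form a Markov chain, and each increment gains height at least $c$.

We show that renewals are frequent. The following computations take place within distance $L^C$. They have room for the errors $\lesssim1/N$ relative to the flat model, which we omit.

Put the current vertex at the origin. Suppose its overhang is at most $w$, where $2\kappa\le w=O(L)$. An earlier cell lies in a ball $B(p,R)$ with $a:=-p_d\ge0$, $|p|\ge R$ and $R\le a+w$. Therefore
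$$
\Big|\frac w4e_d-p\Big|^2\ge R^2+\frac{aw}2+\frac{w^2}{16}>\Big(R+\frac w{50}\Big)^2 .
$$
So the ball $B(\frac w4e_d,\frac w{50})$ is unexplored. The next step exceeds $w/3$ with probability at most $e^{-cw^d}$.

A step of length at most $w/3$ that gains less than $c_1w^{1-d}$ requires a new sample in a set of volume $O(c_1)$. For small $c_1$, this has probability at most $1/4$. Consequently, except with probability $O(w^de^{-cw^d})$, a run of $O(w^d)$ steps has all steps at most $w/3$ and gains height at least $w$. The overhang is then at most $w/2$.

Apply this successively to $w=2^j\kappa$, from order $L$ down to $2\kappa$. For large $\kappa$, the failure probabilities sum to less than $1/2$. Once the overhang is at most $\kappa$, a renewal has probability at least $c$.

Thus, given any past with steps at most $L$, a renewal occurs within $O(L^d)$ steps with probability at least $c$. Repeating $L$ times shows that w.o.p. each wait for a renewal takes $O(L^{d+1})$ steps.

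In the flat model, the renewal increments are i.i.d. copies of a vector $\xi$. The same argument, with any large $\ell$ in place of $L$, gives $\mathbb P(|\xi|>\ell^{d+3})\le e^{-c\ell}$. Symmetry gives $\mathbb E\xi=\mu e_d$ with $\mu>0$. The law of $\xi$ is absolutely continuous, because $\xi$ is a point of the Poisson process. Its covariance is therefore nondegenerate.

**Step 2: coupling with the flat model.** Start from a renewal $z$ and use its local coordinates. In both models, the next renewal is w.o.p. determined within a ball of radius $L^C$. In this ball the two intensity measures differ by $\lesssim1/N$ in total variation, and the conditioning events have probability at least $c$. So the two configurations can be made equal there, except with probability $\lesssim1/N$.

Distances compare identically in the two models, since $A(z)$ is a similarity. Every other decision depends on signs of quantities whose flat forms are
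$$
a_d-b_d,\qquad a_d-b_d-\kappa,\qquad|a-b|-\kappa-1,\qquad a_d+|a-b|-b'_d-\kappa .
$$
Here $a\neq b$ are samples or the origin, and $b'\ne a$ is a sample. The true quantities differ from these by $\lesssim1/N$. By the Mecke formula, the probability that any of them is this close to zero is $\lesssim1/N$. For the last form with $b'=b$, integrate along rays, using that $|\zeta|-\zeta_d$ is homogeneous of degree one.

We can therefore construct copies $\xi_j$ of $\xi$, each independent of the past, such that
$$
z_{j+1}=z_j+A(z_j)\xi_j+\varepsilon_j,\qquad\mathbb P(\varepsilon_j\ne0\mid\text{past})\lesssim1/N .
$$
Over $O(N)$ renewals, w.o.p. every $|\xi_j|\lesssim1$ and $\sum_j|\varepsilon_j|\lesssim1$.

**Step 3: linearization.** Put $\tilde\xi_j=\xi_j-\mu e_d$ and $F=\mu\rho^{-1/d}\nabla g/|\nabla g|$. Then $DF=O(1/N)$ and $D^2F=O(1/N^2)$. Define $\bar z_1=x$ and $\bar z_{j+1}=\bar z_j+F(\bar z_j)$. This Euler scheme stays within $O(1)$ of the gradient line of $x$, and it gains height of order one per step. Run it until it is $N^{2/3}$ above the top.

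Let $\Delta_j=z_j-\bar z_j$, and stop the chain if $|\Delta_j|>N^{2/3}$. We have
$$
\Delta_{j+1}=\Delta_j+F(z_j)-F(\bar z_j)+A(z_j)\tilde\xi_j+\varepsilon_j .
$$
Apply Azuma's inequality, with $\xi_j$ truncated at $L^C$, and then Gronwall's inequality. W.o.p. $|\Delta_j|\lesssim\sqrt j$ for all $j$. In particular, the chain is not stopped. Together with (R) and Step 1, this proves (a).

Now write
$$
\Delta_{j+1}=(I+DF(\bar z_j))\Delta_j+A(\bar z_j)\tilde\xi_j+r_j,
$$
$$
r_j=O(|\Delta_j|^2/N^2)+\big(A(z_j)-A(\bar z_j)\big)\tilde\xi_j+\varepsilon_j .
$$
The first term of $r_j$ is $\lesssim1/N$. The second is a martingale difference of size $\lesssim N^{-1/2}$. So w.o.p. all partial sums of the $r_j$ are $\lesssim1$. Gronwall's inequality now gives, w.o.p. for all $j$,
$$
|z_j-\bar z_j-S_j|\lesssim1,\qquad S_j:=\sum_{i<j}G_{ij}\tilde\xi_i, \tag{2}
$$
where $G_{ij}=(I+DF(\bar z_{j-1}))\cdots(I+DF(\bar z_{i+1}))A(\bar z_i)$. These matrices are deterministic, and they and their inverses are $O(1)$.

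**Step 4: the remaining estimates.** Esseen's inequality [6] bounds the probability that a random vector lies in a given unit ball by a constant times $\int_{|\omega|\le c}|\varphi(\omega)|\,d\omega$, where $\varphi$ is its characteristic function. For $S_j$, we have $|\varphi(\omega)|\le e^{-c(j-1)|\omega|^2}$ near zero. The bound is therefore $O(j^{-d/2})$.

For (b), we may assume that $t$ exceeds a large power of $L$. A vertex within $3L$ of $z$ forces $|z_j-z|\lesssim1$ for some $j$, and then $|g(\bar z_j)-g(z)|\lesssim\sqrt j$. This leaves $\lesssim\sqrt t$ indices, all of order $t$. By (2), each contributes probability $\lesssim t^{-d/2}$.

For (c), choose $j$ with $g(\bar z_j)=g(z)+O(1)$. Then $j$ is of order $t$, and $|z-\bar z_j|=O(\sqrt t)$. The covariance of $S_j/\sqrt j$ is bounded above and below, and the summands have bounded third moments. By the central limit theorem, $S_j$ lies within a fixed small multiple of $\sqrt t$ of $z-\bar z_j$ with probability at least $c$. For large $C_0$, the error in (2) is negligible on this scale.

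For (d), reveal the balls $\bar B(x_i,L)$ in turn. By (a), there are $\lesssim N$ of them. A fragile vertex requires that some newly revealed sample have height within $N^{-3/2}$ of another revealed point at distance at most $L$. As long as the revealed samples obey the upper bound in (R), this has conditional probability $\lesssim N^{-3/2}$ for each ball. ∎

### Stability Proofs

*Proof of Lemma 4.* Consider the unit lattice cubes meeting the inner box. Their number is of order $N^d$. To *explore* a cube, first reveal its samples. If there are at most $L^2$, also reveal the closed $L$-balls around the first $NL^C$ vertices of each of their paths. The revealed set is covered by $\lesssim N$ balls of radius $L$. W.o.p. neither truncation has any effect.

Fix $z$. By Lemma 3(a), a path started at height $t$ below $z$ has negligible probability of approaching $z$ unless it starts in a lateral window of volume $\lesssim(1+t)^{(d-1)/2}$. Combining this with Lemma 3(b) and integrating over $t$,
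$$
\int_{\text{inner }x}\mathbb P(\text{the path of }x\text{ has a vertex within }3L\text{ of }z)\,dx\lesssim N .
$$
By the Mecke formula, the exploration of a uniformly random cube meets $\bar B(z,2L)$ with probability $\lesssim N^{1-d}$.

For part 1, fix a lattice point $z$ and *mark* a cube if its exploration has a vertex within $2L$ of $z$. For part 2, mark it if the exploration has an $N^{-3/2}$-fragile vertex. A random cube is marked with probability $\alpha$, where $\alpha\lesssim N^{1-d}$ and $\alpha\lesssim N^{-1/2}$ respectively.

Let $\phi$ be the fraction of marked cubes. Explore $p=\lceil L\rceil$ independent uniform cubes in turn. Given the earlier explorations, $\mathcal P$ agrees outside their revealed set with an independent copy $\mathcal P'$. The next cube can be marked only if it is marked in $\mathcal P'$, or if its exploration in $\mathcal P'$ meets the revealed set. This has probability $\lesssim\alpha+pN\cdot N^{1-d}$. Hence
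$$
\mathbb E\phi^p\le\big(L^C(\alpha+N^{2-d})\big)^p .
$$
By Markov's inequality, $\phi\lesssim\alpha+N^{2-d}$ w.o.p. Each cube contains $\lesssim1$ samples. This proves part 2 and, after a union bound over $z$, part 1.

For part 3, tile the tube by cubes of side $L$. Each contains an $N^{-d-1}$-fragile sample with probability $\lesssim N^{-d-1}$. These events split into $O(1)$ independent families. More than $L$ events in one family occur with probability at most $(L^C/N)^L$. Now apply (R). ∎

### Capture Proofs

*Proof of Lemma 7.* Let $M_t$ be the number of rivers at height $t$. It is nonincreasing in $t$. Let $\mathcal G_t$ be generated by the samples of height at most $t+L^2$. It determines the rivers at height $t$.

Let $\Omega$ be the event that (R) holds and Lemma 3(a) holds for all inner samples. Call $t$ *typical* if $\mathbb P(\Omega^c\mid\mathcal G_t)\le e^{-cL}$. For small $c$, Markov's inequality shows that w.o.p. every $t\in t_0+\mathbb N$ up to $t_0+N/L$ is typical.

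**Claim.** Let $q$ and $r$ exceed sufficiently large powers of $L$, with $q\lesssim1$ and $r^2\le N/L$. At a typical $t$, take $q$ rivers whose $y$-coordinates lie in a cube of side $r$. Given $\mathcal G_t$, two of them merge below height $t+3r^2$ with probability $\gtrsim r^{3-d}$.

All probabilities in the proof of the claim are conditional on $\mathcal G_t$.

*Hitting estimates.* Let $z,z'$ have heights in $[t+r^2,t+2r^2]$, with $g(z)\le g(z')$. For each river,
$$
\mathbb P(\text{its path has vertices within }L\text{ of }z\text{ and of }z')\lesssim r^{1-d}\big(1+g(z')-g(z)\big)^{-(d-1)/2}. \tag{3}
$$
Indeed, on $\Omega$ the first vertex above $t+L^2$ lies within $L^C$ of the river. By the Mecke formula and Lemma 3(b), the probability that some unrevealed sample this close to the river has a path approaching $z$ is $\lesssim r^{1-d}$.

This suffices unless $g(z')-g(z)$ exceeds a large power of $L$. In that case there is also a sample within $L^C$ of $z$, above height $g(z)+L^2$, whose path approaches $z'$. The same argument bounds the probability of this event by the second factor in (3). The two events depend on samples on opposite sides of height $g(z)+L^2$, so they are independent.

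*Independent paths meet.* Continue the $q$ rivers in independent copies of the unrevealed process. For the $i$th path, let $V_i$ be its vertices above $t+L^2$, let $E_i$ be the union of its cells, and put $p_i(z)=\mathbb P(z\in E_i)$. Up to a null set, an added point becomes a vertex exactly when it lies in $E_i$. By the Mecke formula, $V_i$ therefore has intensity $p_i\rho$.

Let $\Sigma$ be the set of points with heights in $[t+r^2,t+2r^2]$ and $y$-coordinates within $L^Cr$ of the cube. Then
$$
\int_\Sigma\rho\lesssim r^{d+1},\qquad\int_\Sigma p_i\rho\gtrsim r^2,\qquad p_i\lesssim r^{1-d}\ \text{ on }\Sigma .
$$
The second bound holds because on $\Omega$ the path crosses $\Sigma$ in steps of length at most $L$. The third is (3) with $z=z'$. Cauchy–Schwarz gives
$$
\sum_{i,j}\int_\Sigma p_ip_j\rho\gtrsim q^2r^{3-d},
$$
while the diagonal terms contribute $\lesssim qr^{3-d}$. The implied exponents do not depend on $q$.

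So for some $i\ne j$, the count $\mathcal N=|V_i\cap E_j\cap\Sigma|$ satisfies $\mathbb E\mathcal N\gtrsim r^{3-d}$. On $\Omega$, the set $V_i$ has $\lesssim1$ points per unit height. Conditioning on $V_i$ and using (3),
$$
\mathbb E\mathcal N^2\lesssim r^2\,r^{1-d}\sum_{0\le l\le r^2}(1+l)^{-(d-1)/2}\lesssim r^{3-d},
$$
since $d\ge3$. Hence $\mathbb P(\mathcal N>0)\gtrsim r^{3-d}$.

*From meeting to merging.* If $\mathcal N>0$, let $v$ be the lowest point of $(V_i\cap E_j)\cup(V_j\cap E_i)$. Its height is at most $t+2r^2$. After exchanging $i$ and $j$ if necessary, the event that $\mathcal N>0$ and $v\in V_i\cap E_j$ has probability $\gtrsim r^{3-d}$. Here $\mathcal N$ keeps its original definition.

Form a single configuration above height $t+L^2$ from $V_i$ and the points of the $j$th copy outside $E_i$. It has the correct Poisson law, and river $i$ has the same path in it as before.

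On the event just described, $v\in H(v')$ for some vertex $v'$ of the $j$th path. By minimality of $v$, no vertex of that path up to $v'$ has been removed. So river $j$ follows its old path until it steps into $V_i$. It does so at $v'$ at the latest, because $H(v')$ now contains $v$ and no point outside $V_i$. The two rivers thus merge below height $t+2r^2+O(L)$. This proves the claim.

*Iteration.* By (R), $M_{t_0}\lesssim N^{d-1}$. Suppose $M<M_t\le2M$, where $L^{C_2}N^{d-2}\le M\lesssim N^{d-1}$. Choose an integer $r$ with $r^{d-1}$ of order $qN^{d-1}/M$, so that at most $M/(2q)$ cubes of side $r$ cover the cross-section of the tube. Taking first $q$ and then $C_2$ large enough puts $r$ in the range of the claim.

We can form at least $M/(2q)$ disjoint groups of $q$ rivers, each group within one cube. At typical $t$, the claim gives
$$
\mathbb E[M_t-M_{t+3r^2}\mid\mathcal G_t]\gtrsim Mr^{3-d}.
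$$
The total decrease is at most $2M$. By optional stopping and Markov's inequality, with conditional probability at least $1/2$ we reach $M_t\le M$, or an atypical height, within $\lesssim r^{d-3}$ rounds.

After $L$ repetitions, the count has w.o.p. fallen to $M$ or below, within a height $\lesssim r^{d-1}\lesssim N^{d-1}/M$. Sum this over dyadic $M\ge L^{C_2}N^{d-2}$. For large $C_2$, the total height is at most $N/L$. ∎

*Proof of Lemma 8.* We first show that, after increasing $C_0$, w.o.p. all the following moves are available.

**Move.** Let $x$ be an inner lattice point. Let $z'$ be at least $N^{2/3}$ below the top, with $t=g(z')-g(x)\ge2L^{C_0}$ and $|y(z')-y(x)|\le\sqrt t$. Then a route of cost $\lesssim1$ leads from $x$ to a lattice point $x'$ with $|\Phi(x')-\Phi(z')|\le\sqrt t/4$.

By rounding $z'$ and taking a union bound, it suffices to treat one pair $(x,z')$, with some slack in the constants. Take $J=\lceil L\rceil$ independent copies $\mathcal P_j$ of the process. Let $\pi_j$ be the path of $x$ in $\mathcal P_j$, and let $U_j$ be the union of the closed $L$-balls around its vertices.

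Define $\mathcal P$ to equal $\mathcal P_j$ on $U_j\setminus\bigcup_{i<j}U_i$, and a further independent copy elsewhere. Applying the strong Markov property for $j=J,J-1,\dots,1$ shows that $\mathcal P$ has the correct law.

Call a vertex of $\pi_j$ *bad* if it is $x$ or lies within $2L$ of a vertex of an earlier path, and *good* otherwise. Suppose the earlier paths satisfy Lemma 3(a). By Lemma 3(b), the expected number of their vertices that $\pi_j$ approaches within $2L$ is
$$
\lesssim J\sum_{0\le l\le O(N)}(1+l)^{-(d-1)/2}\lesssim1 .
$$
This is where we use $d\ge3$. When $\pi_j$ satisfies Lemma 3(a), each such vertex accounts for $\lesssim1$ bad vertices.

Combine Markov's inequality with Lemma 3(a), (c) and (d). With conditional probability at least $c$, the path $\pi_j$ has all of the following properties:

- it satisfies Lemma 3(a);
- it has $\lesssim1$ bad vertices;
- none of its vertices is $N^{-3/2}$-fragile in $\mathcal P_j$;
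- it has a vertex $v$ with $|\Phi(v)-\Phi(z')|\le\sqrt t/8$.

So w.o.p. some $\pi_j$ has all four.

In the $L$-ball around a good vertex, $\mathcal P$ and $\mathcal P_j$ coincide. The step from that vertex is therefore a free arc of $\mathcal P$. Follow $\pi_j$, and on reaching a bad vertex lay a pipe to the first good vertex that is at least $1$ higher. There are $\lesssim1$ such pipes, each of length $\lesssim1$. Stop on reaching or passing $v$, and add a short pipe to a lattice point. The endpoint is within $L^C$ of $v$, which proves the move for large $C_0$.

**Approaching the target line.** Let $T=g(z)-g(x)$ and
$$
t=\frac{T^2}{16(s^2+T)} .
$$
For large $C_1$, we have $t\ge2L^{C_0}$. While the lateral distance to $z$ exceeds $\sqrt t$, make a move aimed $t$ higher and $\sqrt t$ toward $y(z)$.

Each move reduces the lateral distance by at least $\frac34\sqrt t$ and uses height at most $\frac32t$. The number of moves is at most $4s/(3\sqrt t)=O(1+s^2/T)$. They use height at most $2s\sqrt t\le T/2$.

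**Reaching the target.** The remaining height $T'$ and the lateral distance $s'$ now satisfy $s'\le\sqrt{T'/2}$. While $T'\ge4L^{C_0}$, make a move aimed at the point on the gradient line of $z$ that is $T'/2$ higher.

The new remaining height lies in $[T'/4,3T'/4]$, and the new lateral distance is at most $\frac14\sqrt{T'/2}$. So the inequality $s'\le\sqrt{T'/2}$ is preserved. After $O(\log N)$ moves we have $L^{C_0}\le T'<4L^{C_0}$, and one pipe of length $\lesssim1$ reaches $z$. The total cost is $\lesssim1+s^2/N$. ∎
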